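\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tok}{\mathrm{tok}}
\newcommand{\work}{\mathrm{work}}
\newcommand{\park}{\mathrm{park}}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Online Inference Auctions at Full Load}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LLM server that reuses prompt prefixes must decide how long to hold a request in case a similar one arrives. The cache-optimality guarantees of SGLang and of the inference auction of Harris et al.\ avoid this decision, because they concern one given batch. We design an online auction for arbitrary request streams. Suppose that some clairvoyant ordering keeps every time-to-first-token (TTFT) at most $F$ on an engine with an LRU cache of $B$ tokens. Then our server keeps every TTFT at most $24F+48B$. It runs at the same speed, does not know $F$, and needs cache space for only one more prompt. In the one-prompt cache model of Dexter et al., we obtain $O(F+P)$ with no extra resources, where $P$ is the longest prompt. On any number of workers, against any routing and eviction policy, speed $1+\eps$ gives $O(F+B/\eps)$, and this is tight. Bids remain truthful throughout. Finally, we prove that an express tier with more than a constant-factor latency advantage requires $20\%$ more compute in the worst case.
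\end{abstract}

\section{Introduction}

Prefix caching makes the capacity of an inference server depend on its schedule. Requests that share a long prefix are cheap when served together and expensive when served apart. For a fixed set of requests the best order is known: a depth-first search (DFS) of their radix tree computes each prefix once~\cite{sglang}. Harris, Prasad, Trockman, Haghtalab, and Jordan~\cite{harris} build an auction on this fact. Bids choose among DFS orders, so priority can be sold within a batch at no cost in cache reuse.

A provider, however, receives a stream, and work is lost whenever related requests fall into different batches. Harris et al.\ take the batches as given and leave multiple workers to future research. Dexter et al.~\cite{dexter} study streams directly. They show that meeting a TTFT target is NP-hard even with knowledge of the future, and they analyze an online policy on a random workload whose tree has height two. We ask whether an online server can carry \emph{every} stream that a clairvoyant server can carry, at the same speed and with comparable latency.

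This requires more than a constant-factor approximation of the work. A server that recomputes $1\%$ more tokens than a fully loaded benchmark falls behind without bound. Our key observation is that a stream can be cut into batches with no such loss, provided that different subtrees are cut at different times. Our contributions are as follows.

\textbf{An Online Auction at Full Load (Sections~\ref{sec:env} and~\ref{sec:main}).}
We give a linear-time rule for forming batches and choosing what to keep in the cache. A feedback rule sets the batch length, so there is no parameter to tune. The server matches the best clairvoyant ordering on an LRU engine up to a constant factor in TTFT and an additive term proportional to the time to fill the cache. Bids order requests within batches to minimize value-weighted TTFT over a fixed family of DFS orders, and VCG payments make them truthful.

\textbf{One-Prompt Caches and Multiple Workers (Section~\ref{sec:ext}).}
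A second cutting rule needs no extra memory in the model of Dexter et al. It extends the constant-competitive algorithm of Divakaran and Saks~\cite{ds} for setup times, which correspond to trees of height two, to a guarantee for trees of any height. We also give a joint batching and routing policy for workers with private caches.

\textbf{Limits of Online Serving (Section~\ref{sec:lb}).}
The term $B/\eps$ in Table~\ref{tab} is unavoidable if the benchmark may choose either its evictions or its routing clairvoyantly. We also show that a much faster express tier cannot be guaranteed at any speed below $6/5$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Clairvoyant benchmark & Online resources & Maximum TTFT\\
\midrule
LRU cache of size $B$ & same speed, cache $B+P$ & $24F+48B$\\
One-prompt cache & same speed, same cache & $144(F+P)$\\
$m$ workers, any routing and eviction & speed $1+\eps$, same caches & $24F+48B/\eps$\\
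\bottomrule
\end{tabular}
\caption{Guarantees when the benchmark has maximum TTFT $F$ and prompts have at most $P$ tokens. The benchmark computes one token per worker per unit of time.}
\label{tab}
\end{table}

\section{Request Streams and Our Serving Environment}\label{sec:env}

Like~\cite{harris,dexter}, we schedule the prefill stage.

\textbf{Requests and Tokens.}
A stream is a finite set of requests. Request $r$ arrives at time $a_r>0$ with a prompt of length at most $P$ over an unbounded alphabet. A KV entry depends on the whole preceding text, so we identify a \emph{token} with the nonempty prefix that it ends. A request \emph{contains} all such prefixes of its prompt. We write $\tok(R)$ for the set of tokens contained in some request of $R$. This set is closed under taking prefixes.

\textbf{Servers.}
A server of speed $s$ computes one token at a time, each in time $1/s$, and can do so only if the token's proper prefixes are in its cache. A token is \emph{resident} from the start of its computation until its eviction. Eviction is free. The resident set is initially empty, is prefix-closed, and never exceeds the cache size. A request may be served at any time $c_r\ge a_r$ at which all its tokens are computed and resident. Its TTFT is $c_r-a_r$. An \emph{online} server knows, and computes tokens of, only those requests that have arrived.

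\textbf{Benchmarks.}
A \emph{benchmark} is a schedule with speed $1$ and cache size $B\ge P$, chosen with full knowledge of the stream. An \emph{LRU benchmark} chooses the order and start times of requests and processes them one at a time. When its cache is full, it evicts the least recently used leaf outside the current prompt. This models the best possible scheduling layer in front of an engine with LRU eviction.

One parameter covers this and other eviction policies. For a time interval $I$, let $\work(I)$ be the time the benchmark spends computing in $I$. Let $\park(I)$ be the number of tokens that are resident throughout $I$ but are contained in no request served in $I$. We call these tokens \emph{parked}.

\begin{definition}[Horizon]
A benchmark has \emph{horizon $h$ at speed $s\ge1$} if $\work(I)+\park(I)\le s|I|$ for every interval $I$ of length at least $h$.
\end{definition}

In words, speed $s$ leaves enough time to recompute whatever the benchmark parks for long. The property is preserved when $h$ or $s$ increases.

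\begin{proposition}\label{prop:horizon}
\leavevmode
\begin{enumerate}
\item An LRU benchmark has horizon $2B$ at speed $1$.
\item A benchmark that keeps no token unused for more than $\theta$ time has horizon $\theta+1$ at speed $1$.
\item For $\eps>0$, every benchmark has horizon $B/\eps$ at speed $1+\eps$.
\end{enumerate}
\end{proposition}

\textbf{Why Batching by Arrival Order Fails.}
Let a new one-token prompt be requested at each integer time $t$, and again at time $t+F$. A benchmark that waits for the second copy has TTFT $F$ and is fully loaded. Away from the ends of the stream, any cut in arrival order separates at least $F-1$ pairs. If $F$ is large relative to the cache, each cut therefore wastes $\Omega(F)$ work. At speed $1+\eps$, batches must then span $\Omega(F/\eps)$ time on average. At speed $1$, no batch length keeps TTFT bounded.

\section{Online Inference Auctions at Full Load}\label{sec:main}

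We divide time into epochs $(T_{k-1},T_k]$ of length $\Delta_k$, with $T_{-1}=T_0=0$. At time $T_k$ the server forms a batch $R_k$ and holds over a set $D_k$ of that epoch's requests, with $D_0=\emptyset$. Held requests always join the next batch. Batches are served in the order in which they are formed.

\subsection{Forming Batches}\label{sec:cut}

Let $M_k$ be the midpoint of epoch $k$. A request of this epoch is \emph{early} if it arrives by $M_k$, and \emph{late} otherwise.

\begin{definition}[Rising-Prefix Cut]
A token is \emph{rising} in epoch $k$ if it is contained in a late request of that epoch and in no request of $D_{k-1}$. The set $D_k$ consists of all late requests and those early requests that contain a rising token. The batch $R_k$ consists of $D_{k-1}$ and the other early requests.
\end{definition}

Let $S_k=\tok(R_k)\cap\tok(D_k)$. Consider a token that is needed both by $R_k$ and by a later batch. If it lies in $S_k$, then it was requested before the first half of the epoch and again after it. Otherwise it was not requested at all during the second half. In both cases, a benchmark whose TTFT is small relative to the epoch cannot serve the two requests together. It must keep the token or compute it again. The following lemma makes this precise. The important point is that $\work(J)$ has coefficient exactly one.

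\begin{lemma}[Lossless Cuts]\label{lem:cut}
Fix a benchmark with maximum TTFT at most $F$. Let $1\le j\le k$, and suppose that $\Delta_i>2F$ for $j\le i<k$. Put $J=(T_{j-2},T_k+F]$ and $I_i=(M_i+F,T_i]$. Then
\[
\sum_{i=j}^k|\tok(R_i)|\le \work(J)+B+\sum_{i=j}^{k-1}\Big(\min\{B,|S_i|\}+\park(I_i)\Big).
\]
\end{lemma}

\subsection{Managing the Cache}\label{sec:cache}

After batch $k$, the server retains a prefix-closed set $C_k\subseteq S_k$ of $\min\{B,|S_k|\}$ tokens, for example the shortest ones. Set $C_0=\emptyset$. Every retained token is needed by the next batch, so retention cancels the minimum in Lemma~\ref{lem:cut}.

The batch is served in two \emph{blocks}. The first consists of the requests that contain a token of $C_{k-1}\setminus C_k$, and the second consists of the rest. Each block is served in a DFS order of its radix tree. Apart from the current prompt, the server keeps $C_{k-1}$ during the first block and only tokens of $C_k$ during the second.

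\begin{lemma}\label{lem:cache}
For any choice of the two DFS orders, a cache of size $B+P$ suffices, and batch $k$ computes exactly $|\tok(R_k)|-|C_{k-1}|$ tokens.
\end{lemma}

\subsection{Choosing Epoch Lengths}\label{sec:pace}

Let $\tau_k$ be the duration of batch $k$. Let $Z_k$ be the backlog, measured in time, just after that batch is formed. Starting from $Z_0=0$, we use
\begin{equation}\label{eq:pace}
\Delta_k=\max\{2,\,Z_{k-1}/2\},\qquad Z_k=\max\{Z_{k-1}-\Delta_k,\,0\}+\tau_k.
\end{equation}
Short epochs may waste work. The backlog then grows and lengthens the epochs until the waste stops.

\begin{lemma}[Backlog Control]\label{lem:pace}
Let $\Phi\ge1$. Suppose that
\begin{equation}\label{eq:load}
\sum_{i=j}^k\tau_i\le T_k-T_{j-2}+\Phi
\end{equation}
for all $1\le j\le k$ such that $\Delta_i\ge2\Phi$ for $j\le i<k$. Then every TTFT is at most $24\Phi$.
\end{lemma}

Together, the three lemmas give our main theorem.

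\begin{theorem}\label{thm:main}
Run the server above with speed $s\ge1$ and cache size $B+P$. If some benchmark has maximum TTFT at most $F$ and horizon $h\ge B$ at speed $s$, then every TTFT is at most $24(F+h)$. In particular:
\begin{enumerate}
\item at speed $1$, the bound is $24F+48B$ against every LRU benchmark;
\item at speed $1+\eps$ with $0<\eps\le1$, it is $24F+24B/\eps$ against every benchmark.
\end{enumerate}
\end{theorem}

The server uses neither $F$ nor $h$, so a single run meets all of these bounds. If the benchmark has horizon $h\ge B$ at speed $1$, then speed $1+\eps$ gives
\begin{equation}\label{eq:tight}
O\big(F+\min\{h,\,B/\eps\}\big).
\end{equation}
In contrast to batching by arrival order, the coefficient of $F$ stays bounded as the spare capacity $\eps$ vanishes.

\subsection{Bids and Payments}\label{sec:bids}

Neither the blocks nor their start and end times depend on the DFS orders. We can therefore auction these orders, following~\cite{harris} but measuring priority in time instead of rank. Request $r$ has a private value $v_r\ge0$ per unit of time saved and a bid $b_r\ge0$. If its block ends at time $e_r$, its value is $v_r(e_r-c_r)$. A user may own many requests, and has additive values and quasilinear utility.

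For a subtree $\mathsf c$ of a block's radix tree, let $b(\mathsf c)$ be its total bid. Let $\tau(\mathsf c)$ be the time needed to compute its uncached tokens, including those on the edge into $\mathsf c$. At every node we visit the children with $\tau(\mathsf c)=0$ first, and the others in decreasing order of $b(\mathsf c)/\tau(\mathsf c)$. This is Smith's rule~\cite{smith} applied to subtrees. In each block we charge VCG payments~\cite{vcg}, using the zero-bid counterfactual of~\cite{harris}.

\begin{proposition}\label{prop:vcg}
In every block, this rule minimizes $\sum_r b_r(c_r-a_r)$ over DFS orders. For any stream and any fixed bids of the other users, bidding truthfully on all requests maximizes a user's total utility. Payments and truthful utilities are nonnegative. Theorem~\ref{thm:main} holds for every bid profile.
\end{proposition}

\section{One-Prompt Caches and Multiple Workers}\label{sec:ext}

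\subsection{One-Prompt Caches}\label{sec:one}

Consider the model of Dexter et al.~\cite[Definition~2]{dexter} with linear prefill cost ($c_{\mathrm{attn}}=0$). The cache holds exactly the last prompt served. A request can start only after it arrives, and its processing time is the number of its tokens that the previous request does not contain. Here the spare cache space of Theorem~\ref{thm:main} can be removed.

View a schedule as a walk in the tree of all prefixes, with each request attached as a leaf by an edge of length zero. A step away from the root costs one, and a step toward it is free. The server will end batch $k$ at a \emph{pivot} $p_k$, where $p_0$ is the root. We again use~\eqref{eq:pace}, and we divide each epoch into eleven equal slots.

\textbf{Quiet Epochs.}
If some slot has no arrival, fix one such slot. The batch consists of the unbatched requests that arrived before it, and the pivot is the root.

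\textbf{Busy Epochs.}
Otherwise, let $p_k$ be the first request of slot 6. Call requests \emph{old} if they arrive in slots 2--4, \emph{middle} in slots 5--7, and \emph{new} in slots 8--10. A node is in the \emph{core} if it lies on a path from $p_k$ to an old request and on a path from $p_k$ to a new request. Deleting the core splits the tree into components, which we call \emph{branches}. The batch consists of $p_k$, the unbatched requests that arrived before slot 5, and the middle requests in branches that have no new request.

In both cases the other requests are held over, and the server follows a shortest walk from $p_{k-1}$ to $p_k$ that visits the batch.

\begin{theorem}\label{thm:one}
In the one-prompt model, if some order has maximum TTFT at most $F$, then this online server has maximum TTFT at most $144(F+P)$, with the same speed and cache.
\end{theorem}

Each radix edge is computed in full by the first request that uses it, so $P\le dF$ when the radix tree has height $d$. The server is therefore constant-competitive on trees of bounded height. For unbounded height the additive term is necessary: a deterministic guarantee $cF+g(P)$ with constant $c$ must have $g(P)=\Omega(P)$ (Appendix~\ref{app:ext}).

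\subsection{Multiple Workers}\label{sec:many}

Now suppose that there are $m$ workers, each with a private cache of size $B$. A request is served by a single worker, and tokens cannot be copied between workers.

We form batches with the rising-prefix cut and~\eqref{eq:pace}. List the requests of a batch in lexicographic order, and let $n_r$ be the number of distinct tokens in the list up to and including $r$. Send $r$ to worker $\lceil m\,n_r/|\tok(R_k)|\rceil$. Each worker serves its share as one block, in DFS order. The next batch starts when all workers have finished.

\begin{theorem}\label{thm:many}
Let $0<\eps\le1$. Suppose that some schedule on $m$ unit-speed workers, with any routing and eviction policy, has maximum TTFT at most $F$. Then this policy, on $m$ workers of speed $1+\eps$, has maximum TTFT at most $24F+48B/\eps$.
\end{theorem}

The auction of Section~\ref{sec:bids} applies in both settings. With multiple workers it runs in each block. In the one-prompt model it selects among the shortest walks.

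\section{Limits of Online Serving}\label{sec:lb}

The three theorems of this section hold for randomized servers. The first shows that~\eqref{eq:tight} is optimal, even if the online cache is larger by any constant factor. (The term $F$ is clearly necessary.)

\begin{theorem}\label{thm:lb1}
Fix an integer $\kappa\ge1$. Let $B=2P$, $h\ge16\kappa B$, and $0\le\eps\le1/(32\kappa)$. Every online server with speed $1+\eps$ and cache size $\kappa B$ has expected maximum TTFT $\Omega(\min\{h,B/\eps\})$ on some stream that has a benchmark with TTFT at most $B$ and horizon $h$ at speed $1$. Here $B/0=\infty$.
\end{theorem}

With private caches, clairvoyant routing is as hard to match as clairvoyant eviction. Thus Theorem~\ref{thm:many} is tight, and Theorem~\ref{thm:main}(1) has no analogue for two workers.

\begin{theorem}\label{thm:lb2}
Let $m\ge2$, $B=2P+1$, and $0<\eps\le1/200$. Every online policy for $m$ workers with speed $1+\eps$ and unlimited private caches has expected maximum TTFT $\Omega(B/\eps)$ on some stream that $m$ unit-speed LRU workers with caches of size $B$ serve with TTFT at most $B$.
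\end{theorem}

Our auction gives all requests the same worst-case guarantee and lets bids reorder them within it. One might hope to promise high bidders much more whenever a clairvoyant server can do so. Such a promise requires extra hardware.

\begin{theorem}\label{thm:lb3}
Fix a speed $1\le s<6/5$ and any online cache size. There are $\delta>0$ and arbitrarily large $D$ for which the following holds. Consider the streams of \emph{express} and \emph{standard} requests that an LRU benchmark with $B=2$ serves with express TTFT at most $2$ and standard TTFT at most $D$. Any online server of speed $s$ that guarantees express TTFT below $\delta D$ on these streams has unbounded expected maximum TTFT on them.
\end{theorem}

\section{Related Work}

\textbf{Prefix-Aware LLM Serving.}
Zheng et al.~\cite{sglang} prove that DFS maximizes cache reuse for a fixed batch. Dexter et al.~\cite{dexter} introduce the one-prompt model and analyze the $k$-LPM policy on a randomly shuffled queue. Preble~\cite{preble} balances prefix reuse against load across workers. To our knowledge, no earlier work bounds TTFT against a clairvoyant schedule on arbitrary streams and prefix trees. Competitive analyses of memory growth during decoding~\cite{jaillet,feng} address a different constraint.

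\textbf{Scheduling with Setup Times.}
The closest earlier result is that of Divakaran and Saks~\cite{ds}, who give a constant-competitive algorithm for maximum flow time on one machine with one level of setups. M\"acker et al.~\cite{macker} show that greedy-like non-clairvoyant rules have ratio $\Theta(\sqrt n)$ at best on $n$ jobs. The strategy of bounding flow time by comparing setup work with that of the optimum comes from this literature. Our contribution is a way of making this comparison without loss for nested prefixes and for caches that hold many prompts.

\textbf{Paging and Aggregation.}
Comparing caches of different sizes goes back to Sleator and Tarjan~\cite{st}, and Theorem~\ref{thm:lb1} adapts the usual random-request lower bound for paging. Trading individual delay costs against shared work on a tree is the multi-level aggregation problem~\cite{mlap}, for which Ahmadian et al.~\cite{ahmadian} give a ratio linear in the depth. That model has no capacity constraint. The uncertainty exploited in Theorem~\ref{thm:lb3}, whether to serve a patient request along with an urgent one, also drives its lower bounds.

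\textbf{Inference Auctions.}
Restricting bids to DFS orders, sorting sibling subtrees, and pricing against a zero bid are ideas of Harris et al.~\cite{harris}. Proposition~\ref{prop:vcg} is a direct adaptation of their mechanism. Our results supply the batches, cache contents, and routing on which it runs.

\section{Conclusion}

An online server can carry every stream that a clairvoyant scheduler can carry on an LRU engine. It needs no extra speed, its maximum TTFT is within a constant factor plus a cache-fill term, and it can sell priority truthfully. Clairvoyant eviction, clairvoyant routing, and much faster express tiers each make extra speed necessary.

Our welfare guarantee is over DFS orders within blocks. We do not obtain a competitive ratio for value-weighted TTFT over the whole stream, and it remains open whether constant speed suffices for one. Other open directions are to remove the spare prompt from Theorem~\ref{thm:main}, to include decoding and position-dependent token costs, and to handle users who manipulate their prompts or arrival times.

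\appendix

\section{Appendix for Section~\ref{sec:env}: Request Streams and Our Serving Environment}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
We always have $\work(I)\le|I|$ and $\park(I)\le B$, which gives (3). In (2), an interval of length at least $\theta+1$ has no parked token.

For (1), let $|I|\ge2B$ and suppose that a token $u$ is parked in $I$. If a request is still in progress at the end of $I$, remove its processing period, and call what remains $I'$. Then $|I\setminus I'|\le P$. Every request processed during $I'$ is served in $I$, so it contains no parked token.

Throughout $I'$, the cache has a leaf at or below $u$. This leaf lies outside the current prompt and was used less recently than any token computed during $I'$. Hence no token computed during $I'$ is evicted during $I'$. These tokens are therefore distinct, and at the end of $I'$ they are resident together with all parked tokens. Thus $\work(I')+\park(I)\le B$, and so $\work(I)+\park(I)\le B+P\le|I|$.
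\end{proof}

\section{Appendix for Section~\ref{sec:main}: Online Inference Auctions at Full Load}

\begin{lemma}\label{lem:S}
Every token of $S_i$ is contained in a late request of epoch $i$ and in a request of $D_{i-1}$.
\end{lemma}

\begin{proof}
By definition, no request of $R_i$ contains a rising token. Let $u\in S_i$, and let $r\in D_i$ contain $u$. If $r$ is early, it also contains a rising token $w$. If $w$ were a prefix of $u$, then a request of $R_i$ would contain $w$. So $u$ is a prefix of $w$, and $w$ is contained in a late request. Thus $u$ is contained in a late request whether $r$ is early or late. Since $u$ is not rising, $u\in\tok(D_{i-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Throughout this proof, service and residence refer to the benchmark. Every request of $R_j,\dots,R_k$ is served in $J$. Let $U=\bigcup_{i=j}^k\tok(R_i)$. For $j\le i<k$, let
\[
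X_i=\tok(R_i)\cap\bigcup_{i<i'\le k}\tok(R_{i'}).
\]
Then $S_i\subseteq X_i$, because $D_i\subseteq R_{i+1}$. Counting the last occurrence of each token separately gives
\begin{equation}\label{eq:count}
\sum_{i=j}^k|\tok(R_i)|=|U|+\sum_{i=j}^{k-1}|X_i|.
\end{equation}

\emph{Marking absences.} We mark certain pairs $(u,i)$ with $u\in X_i$. Each marked pair receives a moment $t_{u,i}\in(T_{i-1}+F,T_i]$ at which $u$ is not resident.
\begin{enumerate}
\item[(a)] Suppose that $u\in S_i$. Mark $(u,i)$ if $u$ is not resident at $M_i$, and set $t_{u,i}=M_i$. At most $\min\{B,|S_i|\}$ tokens of $S_i$ remain unmarked. By Lemma~\ref{lem:S}, a request of $D_{i-1}\subseteq R_i$ containing $u$ is served by $T_{i-1}+F<M_i$. By the same lemma, a late request containing $u$ is served in $(M_i,T_i+F]$.

\item[(b)] Suppose that $u\in X_i\setminus S_i$. No request of $D_i$ contains $u$. So no request containing $u$ arrives in $(M_i,T_i]$, and none is served in $I_i$. If $u$ is not parked in $I_i$, mark $(u,i)$ and let $t_{u,i}\in I_i$ be a moment at which $u$ is not resident. At most $\park(I_i)$ tokens remain unmarked. A request of $R_i$ containing $u$ is served by $M_i+F<t_{u,i}$. Every request containing $u$ in a later batch arrives after $T_i\ge t_{u,i}$, and there is such a request in $R_{i+1},\dots,R_k$.
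\end{enumerate}

\emph{Distinct absences force distinct computations.} Fix a token $u$ with $n_u$ marks. In both cases above, $u$ is used in $J$ before $t_{u,i}$, by a request of $R_i$, and is used in $J$ after $t_{u,i}$. We claim that $u$ is also used between any two marked moments $t_{u,i}$ and $t_{u,i'}$ with $i<i'$.

If $(u,i)$ is of type (a), its late request is served after $t_{u,i}$ and by $T_i+F<t_{u,i'}$. If $(u,i)$ is of type (b), take a request of $R_{i'}$ that contains $u$ and is served before $t_{u,i'}$. It arrives after $t_{u,i}$. This proves the claim.

Each marked absence is thus followed by a complete computation of $u$ before the next use, and these $n_u$ computations are distinct. If $u$ is not resident at $T_{j-2}$, one more computation precedes its first use in $J$. At most $B$ tokens are resident at $T_{j-2}$. Therefore
\[
\work(J)\ge|U|-B+\sum_u n_u\ge|U|-B+\sum_{i=j}^{k-1}\Big(|X_i|-\min\{B,|S_i|\}-\park(I_i)\Big).
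\]
Combining this with~\eqref{eq:count} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cache}]
Both $C_{k-1}$ and $C_k$ are prefix-closed subsets of $\tok(R_k)$. No request contains both a token of $C_{k-1}\setminus C_k$ and a token of $C_k\setminus C_{k-1}$, since the shorter of the two would lie in both sets. So the tokens of $C_k\setminus C_{k-1}$ occur only in the second block.

Suppose that $u$ occurs in both blocks. A first-block request containing $u$ also contains some $w\in C_{k-1}\setminus C_k$. No second-block request contains $w$, so $u$ is a proper prefix of $w$, and $u\in C_{k-1}$. Since $u$ occurs in the second block, it also lies in $C_k$.

Hence the tokens shared by the two blocks stay resident, and no token of $C_{k-1}$ is recomputed. Every other token occurs in one block only. The requests containing it are consecutive in a DFS order, so it is computed once. At all times the resident set lies in the union of one prompt with one of $C_{k-1}$ and $C_k$. All of $C_k$ is resident at the end.
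\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pace}]
Put $\Delta_0=0$ and fix $k\ge1$. Let $j\le k$ be the largest index with $Z_{j-1}<4\Phi$. It exists because $Z_0=0$. By~\eqref{eq:pace}, $\Delta_j\le2\Phi$. We also have $\Delta_{j-1}\le4\Phi$: if $\Delta_{j-1}>2$, then $Z_{j-2}=2\Delta_{j-1}$, and so $Z_{j-1}\ge\Delta_{j-1}$.

For a single batch, \eqref{eq:load} holds unconditionally. It gives $\tau_j\le\Delta_j+\Delta_{j-1}+\Phi$, and hence
\[
Z_j\le\max\{Z_{j-1},\Delta_j\}+\Delta_{j-1}+\Phi\le9\Phi.
\]
Suppose that $k>j$. For $j<i\le k$ we have $\Delta_i=Z_{i-1}/2\ge2\Phi$, and so $Z_i=Z_{i-1}-\Delta_i+\tau_i$. Applying~\eqref{eq:load} to batches $j+1,\dots,k$ gives
\[
Z_k\le Z_j-(T_k-T_j)+(T_k-T_{j-1})+\Phi=Z_j+\Delta_j+\Phi\le12\Phi.
\]
Thus every backlog is at most $12\Phi$, and every epoch has length at most $6\Phi$. A request of $R_k$ arrives after $T_{k-2}$ and is served by $T_k+Z_k$. Its TTFT is at most $24\Phi$.
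\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi=F+h$, and suppose that $\Delta_i\ge2\Phi$ for $j\le i<k$. The intervals $I_i$ of Lemma~\ref{lem:cut} are disjoint, lie in $J$, and have length at least $h$. Apply the horizon condition on each of them, and bound work by elapsed time on the rest of $J$. This gives $\work(J)+\sum_i\park(I_i)\le s|J|$. By Lemmas~\ref{lem:cache} and~\ref{lem:cut},
\[
s\sum_{i=j}^k\tau_i\le\sum_{i=j}^k|\tok(R_i)|-\sum_{i=j}^{k-1}|C_i|\le s|J|+B.
\]
Since $|J|=T_k-T_{j-2}+F$ and $B/s\le h$, condition~\eqref{eq:load} holds, and Lemma~\ref{lem:pace} applies. The two special cases follow from Proposition~\ref{prop:horizon}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vcg}]
Represent each request by a leaf. In a DFS order, $c_r$ is the sum of three terms: the start time of the block, the time to compute the uncached tokens of $r$, and the total of $\tau(\mathsf c)$ over the earlier siblings $\mathsf c$ of the nodes on the path to $r$. Up to a term independent of the order,
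\[
\sum_r b_rc_r=\sum_{\text{nodes}}\ \sum_{\text{children }\mathsf c\text{ before }\mathsf d}\tau(\mathsf c)\,b(\mathsf d).
\]
The ratio rule gives every pair of siblings the smaller of its two possible contributions. It therefore maximizes the reported welfare $\sum_r b_r(e_r-c_r)$.

Let $W_{-i}(\sigma)$ be the reported welfare of the users other than $i$ under order $\sigma$, and let $V_i(\sigma)\ge0$ be the true value of user $i$. If $\sigma^*$ is selected, user $i$ pays $\max_\sigma W_{-i}(\sigma)-W_{-i}(\sigma^*)\ge0$. The user's utility is
\[
V_i(\sigma^*)+W_{-i}(\sigma^*)-\max_\sigma W_{-i}(\sigma).
\]
Truthful bids maximize the sum of the first two terms and make the whole expression nonnegative. Bids in one block have no effect on any other block, so these statements can be summed over blocks. Lemma~\ref{lem:cache} holds for all DFS orders, which gives the last claim.
\end{proof}

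\section{Appendix for Section~\ref{sec:ext}: One-Prompt Caches and Multiple Workers}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The cost of a walk is half the sum of its length and its net gain in depth. So a shortest walk between given endpoints is also a cheapest one, and skipping a stop never increases the cost. Let $\tau_i$ be the cost of the walk for batch $i$. A return to the root need not be carried out. Skipping it can only shorten the next request, and the server can wait so as to keep its planned service times.

Let $\Phi=6(F+P)$, and suppose that $\Delta_i\ge2\Phi$ for $j\le i<k$. The slots of these epochs are longer than $F+P$. The benchmark processes each request $r$ within $[a_r,a_r+F]$. So if two requests arrive on opposite sides of one of these slots, the benchmark serves them in arrival order.

Put $J=(T_{j-2},T_k+F]$. Let $\Gamma$ be the walk that starts at the root, visits the requests of $R_j,\dots,R_k$ in benchmark order, and returns to the root. It costs at most $P+\work(J)$. For each $j\le i<k$, we will modify $\Gamma$ so that a visit to $p_i$ separates the batches up to $i$ from the later batches.

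\emph{Quiet epochs.} In $\Gamma$, all requests that arrive before the empty slot precede all requests that arrive after it. Insert a visit to the root between the two groups. This costs at most $P$. The benchmark is idle for at least $P$ time within the empty slot. So after all such insertions, $\Gamma$ costs at most $P+|J|$.

\emph{Busy epochs.} All old, middle, and new requests of epoch $i$ belong to $R_i\cup R_{i+1}$. Let $\Gamma_i$ be the segment of $\Gamma$ from the first of them to the last. Because slots 1 and 11 are longer than $F$, this segment visits only requests of epoch $i$. The segments for different epochs are therefore disjoint and contain no inserted visit.

By the ordering property, requests that arrive before slot 5 precede $p_i$, and requests that arrive after slot 7 follow it. Only middle requests can be on the wrong side of $p_i$. Also, no branch contains both an old and a new request, since its node nearest to $p_i$ would then be in the core.

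Suppose that a middle request $r\in R_i$ follows $p_i$. Its branch $Y$ has no new request. Let $v$ be the core node to which $Y$ is attached, and let $q$ be a request of slot 9. Then $r$ precedes $q$, and neither $p_i$ nor $q$ is in $Y$. So $r$ is visited during a closed excursion from $v$ into $Y$ that lies between $p_i$ and $q$. Only middle and new requests lie between $p_i$ and $q$. The excursion therefore visits only middle requests of $Y$, all of which belong to $R_i$. Since $v$ lies on a path from an old request to $p_i$, the segment $\Gamma_i$ also passes through $v$ before $p_i$. Move the excursion to that passage.

Symmetrically, suppose that a held middle request precedes $p_i$. Its branch has a new request and hence no old one. Using a request of slot 3 in place of $q$, we find a closed excursion into this branch that contains the request and visits only held middle requests. The attachment node lies on a path from $p_i$ to a new request, so the excursion can be moved after $p_i$.

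These moves preserve the cost and stay within $\Gamma_i$. They leave the order of all core edges unchanged, so they can be made together.

\emph{Conclusion.} The modified walk visits $R_j,p_j,R_{j+1},\dots,p_{k-1},R_k$ in this order. Prepend the free path from $p_{j-1}$ to the root, and append the path from the root to $p_k$, which costs at most $P$. The piece between $p_{i-1}$ and $p_i$ visits $R_i$, so it costs at least $\tau_i$. Therefore
\[
\sum_{i=j}^k\tau_i\le|J|+2P\le T_k-T_{j-2}+\Phi,
\]
and Lemma~\ref{lem:pace} applies.
\end{proof}

\textbf{The Auction in the One-Prompt Model.}
Root the tree spanned by the batch and its two pivots at $p_{k-1}$. A shortest walk is a DFS that visits the child toward $p_k$ last. Every other child subtree is a closed excursion whose cost does not depend on the order within it. With this cost as $\tau(\mathsf c)$, the proof of Proposition~\ref{prop:vcg} applies to the orders of these children.

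\textbf{The Additive Term Is Necessary.}
Suppose that a deterministic server guarantees $cF+g$. Release the prefixes of one prompt, of lengths $1,\dots,P$, at times $1,\dots,P$. Once they have been served, release an unrelated one-token prompt. The optimum so far is $1$, so the server finishes this request within $c+g$. When it does, release the long prompt again. The server needs $P$ time for it. An offline order serves it at once and then serves the unrelated request, with maximum TTFT at most $c+g+1$. Thus $P\le c(c+g+1)+g$, which gives $g=\Omega(P)$.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Write $N_i=|\tok(R_i)|$. Each worker receives a consecutive part of the lexicographic order. Its first request has at most $P$ tokens, and the others add at most $N_i/m$. A DFS needs space for only one prompt. Hence $(1+\eps)\tau_i\le N_i/m+P$.

Call a token resident in the benchmark if it is resident on some worker, and let $\work$ be the total over all workers. The proof of Lemma~\ref{lem:cut} then holds with $mB$ in place of $B$. Let $\Phi=F+2B/\eps$, and suppose that $\Delta_i\ge2\Phi$ for $j\le i<k$. Using $\work(J)\le m|J|$, $\park(I_i)\le mB$, and $P\le B$, we obtain
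\[
(1+\eps)\sum_{i=j}^k\tau_i\le|J|+2B+3B(k-j).
\]
Since $T_k-T_{j-2}\ge2\Phi(k-j)\ge4B(k-j)/\eps$, the right side is at most $(1+\eps)(T_k-T_{j-2})+\Phi$. Lemma~\ref{lem:pace} completes the proof.
\end{proof}

\section{Appendix for Section~\ref{sec:lb}: Limits of Online Serving}

Each construction concatenates $n$ independent random phases of length $\Lambda$, on disjoint sets of tokens. Times are measured from the start of a phase. A \emph{document} is a prompt of length $P$ that shares no token with other documents. A \emph{filler} is a new one-token prompt. A lower bound in expectation over these streams implies the same bound for one fixed stream.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $K=8\kappa$, $H=\lfloor\min\{h/2,P/(4\eps)\}\rfloor$, and $\Lambda=KP+H$. Release $K$ documents at times $0,P,\dots,(K-1)P$. Release a filler at each of the times $KP,\dots,\Lambda-1$. At time $\Lambda$, request a uniformly random one of the documents again.

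The benchmark serves requests in order and retains only the document that will be repeated. Its TTFT is at most $P$. By Proposition~\ref{prop:horizon}(2), it has horizon $\Lambda+1\le h$ at speed $1$.

Let $Y$ be the number of tokens of the repeated document that are not resident on the online server just before time $\Lambda$. Its cache size is $KP/4$, so $Y$ has conditional mean at least $3P/4$. By Azuma's inequality, the sum of $Y$ over the phases is at least $2nP/3$ with probability tending to one.

If every TTFT is below $H$, then all documents of a phase were computed before time $\Lambda$, and the $Y$ missing tokens must be computed again. The server must then compute $n\Lambda+2nP/3$ tokens in total time $n\Lambda+H$. Our parameters give $\eps\Lambda\le P/2$, so it can compute at most $n\Lambda+nP/2+2H$. For large $n$ this is too few. So the maximum TTFT is at least $H$ with probability tending to one.
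\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $H=\lfloor P/(100\eps)\rfloor$, $t_0=2P+H$, and $\Lambda=3P+2H$. A phase has three stages.
\begin{enumerate}
\item At time $0$, release $2m$ documents.
\item At each of the times $2P,\dots,t_0-1$, release $m$ fillers. One time unit after each of these releases, request all $2m$ documents again.
\item Choose a uniformly random set of $m$ \emph{hot} documents. At each of the times $t_0,\dots,\Lambda-1$, release each hot document extended by a new token.
\end{enumerate}
(In this construction, prompts have length at most $P+1\le B$.) The benchmark gives each worker one hot and one other document. Each worker computes its documents by time $2P$, and thereafter one new token per unit of time. In stage 2, it serves the repeated documents after each filler, so LRU keeps them. In stage 3, the hot document is part of every prompt it serves. Every TTFT is at most $2P$.

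Suppose that every online TTFT is below $H$. Define the \emph{home} of a document as the worker that serves its first request. Homes are fixed before the hot set is revealed; if a document has not been served by then, assign its home arbitrarily. At least $m/3$ workers are home to at most two documents. Each of these is home to no hot document with probability at least $\frac{m(m-1)}{2m(2m-1)}\ge\frac16$. Call such a worker \emph{cold}. The number of cold workers in a phase has conditional mean at least $m/18$. By Azuma's inequality, its total over the phases is at least $nm/20$ with probability tending to one.

Designate one computation of each token: the first at its home for a document token, and the first anywhere for any other token. There are $nm\Lambda$ designated computations. Every cold worker spends at least $P$ tokens of capacity in its phase on something else:
\begin{itemize}
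\item If it computes an entire hot document during the phase, those $P$ computations are not designated.
\item Otherwise it performs no designated computation in $(t_0+H,\Lambda)$, an interval of length $P$. By then the first two stages have been served, and every remaining token extends a hot document.
\end{itemize}
Thus $(1+\eps)m(n\Lambda+H)\ge nm\Lambda+nmP/20$. Since $\eps\Lambda\le0.035P$, this fails for large $n$. So the maximum TTFT is at least $H$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb3}]
Write $s=6/5-\gamma$, and let $B'$ be the online cache size. For a large integer $N$, put $H=\lceil\gamma N\rceil$, $D=\Lambda=5N+H$, and $\delta=\gamma/6$. Then $\delta D\le H$.

An \emph{item} consists of an express request $x$ and a standard request $xz$, where $x$ and $z$ are new symbols. For $i=0,\dots,N-1$, release a pair of items at time $3i$. Then release one standard filler at each of the times $3N,\dots,t^*-1$, where $t^*=3N+H$. Finally, choose one item of each pair uniformly and independently. For pair $i$, release the chosen item's prompt $xz$ as an express request at time $t^*+2i$.

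When a pair arrives, the benchmark serves the chosen item's express request and then both requests of the other item. This takes three units of time. It serves the chosen item's standard request together with the later express request, in at most two units. Express TTFT is at most $2$, and standard TTFT is at most $D$.

The online server must serve all the initial express requests before $t^*$. Suppose that it also serves $y\in\{0,1,2\}$ standard requests of a given pair before $t^*$. It has then computed at least $2+y$ tokens of this pair. From $t^*$ on, it needs both tokens of the chosen item. With conditional probability $(2-y)/2$, the other item's standard request is still unserved and needs two more. The expected total is at least
\[
(2+y)+2+(2-y)=6.
\]
Over all pairs, at most $B'$ of the tokens needed later are resident at $t^*$. The expected work per phase is therefore at least $6N+H-B'$. This exceeds $s\Lambda$ by at least $5\gamma N-H/5-B'$, which is positive for large $N$. Hence the expected time from the last arrival to the last service grows linearly in $n$.
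\end{proof}

\end{document}
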